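# The Price of the Sharpness Radius: Tight Rates for the Polyak Scheduler in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Oikonomou and Loizou (2026) introduced a Polyak-type step size for unnormalized Sharpness-Aware Minimization. On $L$-smooth convex problems with radius $\rho<1/L$, their complexity bounds carry a factor $\delta^{-2}$, where $\delta=1-L\rho$. We find the true dependence on the radius through matching upper and lower bounds.

For full-batch strongly convex problems with condition number $\kappa$, the cost is additive: the complexity is $\Theta((\kappa+1/\delta)\log(1/\varepsilon))$. We also obtain the exact linear rate on both sides of the transition at $\kappa\delta\approx1$. If $\kappa\delta\ge16$, it equals the rate of the best constant step size. If $\kappa\delta\le1/16$, it equals $(1+L\rho)/2$. On convex problems the best iterate again pays additively, whereas the averaged iterate pays a factor $1/\delta$ over long horizons. For interpolated strongly convex finite sums and the uncapped scheduler, the complexity scales as $\kappa/\delta$ at batch size one and as $\kappa+1/\delta$ at every larger batch size.

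## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) steers training toward flat solutions by taking gradients at an adversarially perturbed point. The perturbation radius is chosen for generalization, so it is useful to know what it costs in optimization time. We study this cost when the learning rate is set by a Polyak rule.

Consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is convex and $L$-smooth, with a minimizer $x^*$ and minimum value $f^*$. The unnormalized method of Andriushchenko and Flammarion (2022) is

$$e^t=x^t+\rho\nabla f(x^t),\qquad x^{t+1}=x^t-\gamma_t\nabla f(e^t).\tag{USAM}$$

Oikonomou and Loizou (2026), cited below as OL, proposed the step size

$$\gamma_t=\frac{[A_t]_+}{\|\nabla f(e^t)\|^2},\qquad A_t=f(e^t)-f^*-\rho\langle\nabla f(e^t),\nabla f(x^t)\rangle.\tag{Polyak Scheduler}$$

We set $\gamma_t=0$ when the denominator vanishes. Unless stated otherwise, $0\le\rho<1/L$. We write $\delta=1-L\rho$ and $R=\|x^0-x^*\|$, and $\kappa=L/\mu$ when $f$ is $\mu$-strongly convex.

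**Table 1.** Order of the number of iterations needed to reach (expected) squared distance $\varepsilon R^2$ in the strongly convex rows, or optimality gap $\varepsilon LR^2$ in the convex rows. The last column is tight up to absolute constants as $\varepsilon\to0$.

| Setting | From the analysis of OL | This paper |
|---|---|---|
| *Deterministic* | | |
| Strongly convex | $\kappa\delta^{-2}\log\frac1\varepsilon$ | $(\kappa+\delta^{-1})\log\frac1\varepsilon$ |
| Convex, averaged iterate | $\delta^{-2}\varepsilon^{-1}$ | $\delta^{-1}\varepsilon^{-1}$ |
| Convex, best iterate | $\delta^{-2}\varepsilon^{-1}$ | $\varepsilon^{-1}+\delta^{-1}\log\frac1\varepsilon$ |
| *Stochastic, interpolated, no cap* | | |
| Strongly convex, batch size $1$ | $\kappa\delta^{-2}\log\frac1\varepsilon$ | $\kappa\delta^{-1}\log\frac1\varepsilon$ |
| Strongly convex, batch size $\ge2$ | $\kappa\delta^{-2}\log\frac1\varepsilon$ | $(\kappa+\delta^{-1})\log\frac1\varepsilon$ |

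**On tight rates for Polyak-type methods.** For $\rho=0$ the scheduler is the step size of Polyak (1969), whose rates on smooth problems are given by Hazan and Kakade (2019). Barré et al. (2020) proved that twice this step contracts the distance by $(\kappa-1)/(\kappa+1)$. He et al. (2025) constructed a zigzagging quadratic trajectory on which the original step converges at that rate, and deduced that the classical bounds have the right order. These works take the gradient at the iterate itself. For $\rho>0$, we know of no lower bound for the scheduler and no improvement of the bounds of OL.

### 1.1 Main Contributions

**Exact rates in two regimes.** On strongly convex problems with $\kappa\delta\ge16$, the scheduler has exactly the worst-case rate of USAM with an optimally tuned constant step. With $\kappa\delta\le1/16$, the rate is exactly $(1+L\rho)/2$, independent of $\mu$. In between, we determine the complexity up to an absolute constant.

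**Averaging has a higher price than selection.** On convex problems, the factor $\delta^{-2}$ for the averaged iterate improves to $\delta^{-1}$. A trajectory with a long period shows that it improves no further. For the best iterate, the radius affects only an exponentially decaying term.

**A separation between batch sizes one and two.** Under interpolation and strong convexity, a second sample changes the complexity of the uncapped scheduler from a product to a sum. At $\delta=1/\kappa$, it drops from order $\kappa^2$ to order $\kappa$, where the earlier bound is of order $\kappa^3$.

## 2 Slow Trajectories and Descent Properties

### 2.1 Two Slow Trajectories

On a quadratic, USAM acts like gradient descent with each eigenvalue $\lambda$ replaced by $\lambda(1+\rho\lambda)$. Accordingly, define

$$m=\mu(1+\rho\mu),\quad M=L(1+\rho L),\quad \gamma_*=\frac2{M+m},\quad\theta=\frac{M-m}{M+m},\quad\eta=\frac{1+L\rho}2.$$

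**Proposition 2.1 (Lower bounds).**

1. On $f(x)=\frac L2x^2$, the scheduler gives $x^t=\eta^tx^0$. If $\rho\ge1/L$, it never moves.
2. If $\theta\ge\eta$, then on $f(x)=\frac12(\mu x_1^2+Lx_2^2)$ there is $x^0\neq0$ for which the scheduler gives $x^t=\theta^t(x_1^0,(-1)^tx_2^0)$.
3. On this two-dimensional quadratic, no constant step size has a worst-case rate below $\theta$.

Part 2 adapts the construction of He et al. (2025). Part 1 shows that the admissible range of radii cannot be enlarged. The main work is to show that, in the two regimes above, no function in the class produces a slower rate.

### 2.2 Descent Properties

A convex $\ell$-smooth function $\phi$ can be written as

$$\phi(x)=\min_P\Big\{\psi(P)+\frac\ell2\|x-P\|^2\Big\}$$

for a closed convex function $\psi$ (Lemma B.1). We call $\psi$ the *$\ell$-core* of $\phi$.

**Proposition 2.2 (Descent toward any point).** Let $f$ be convex and $L$-smooth, with $L$-core $F$. For every $P$ with $F(P)<\infty$,

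$$\|x^{t+1}-P\|^2\le\|x^t-P\|^2-\Big(\gamma_t+\frac1L\Big)A_t+2\gamma_t\big(F(P)-f^*\big).\tag{1}$$

In particular,

$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\frac{2(1-\eta^2)}L\big(f(x^t)-f^*\big).\tag{2}$$

To reach the rate $\theta$, we use a potential that weights the sharp directions of $f$ a few times more heavily than the flat ones.

**Proposition 2.3 (Exact contraction).** Let $f$ be $\mu$-strongly convex and $L$-smooth, with $\kappa\delta\ge16$. Let $\psi$ be the $(L-\mu)$-core of $f-f^*-\frac\mu2\|\cdot-x^*\|^2$, and set

$$U(x)=\|x-x^*\|^2+\min_P\Big\{c\|x-P\|^2+\frac2\mu\psi(P)\Big\},\qquad c=\frac{2+\rho(L+\mu)}{2\theta-1-\rho\mu}.$$

Then $\|x-x^*\|^2\le U(x)\le5\|x-x^*\|^2$, and the scheduler satisfies

$$U(x^{t+1})\le\theta^2U(x^t).$$

The same inequality holds for the constant step $\gamma_*$.

The proofs are in Appendix C.

## 3 Convergence Analysis

The theorems of this section are proved in Appendix D.

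### 3.1 Deterministic

Fix $\mu$, $L$ and $\rho$. The *worst-case rate* $r$ is the infimum of the numbers $q$ for which some constant $C$ gives $\|x^t-x^*\|\le Cq^tR$. The inequality must hold for all $t$, all dimensions, all starting points and all $\mu$-strongly convex $L$-smooth $f$.

**Theorem 3.1 (Strongly convex case).** Let $f$ be $\mu$-strongly convex and $L$-smooth, and run USAM with the Polyak Scheduler.

1. If $\kappa\delta\ge16$, then $\|x^t-x^*\|^2\le5\,\theta^{2t}R^2$, and $r=\theta$.
2. If $\kappa\delta\le1/16$, then $\|x^t-x^*\|^2\le\frac54\,\eta^{2t}R^2$, and $r=\eta$.
3. For every $\rho\in[0,1/L)$,
$$\|x^t-x^*\|^2\le\Big(1-\frac1{2(\kappa+1/\delta)}\Big)^tR^2,\qquad \frac25\Big(\kappa+\frac1\delta\Big)\le\frac1{1-r}\le4\Big(\kappa+\frac1\delta\Big).$$

In the first regime, the scheduler matches the best constant step without knowing $\mu$ or $L$. Since $\theta^2\le e^{-4m/M}$, it reaches squared distance $\varepsilon R^2$ once

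$$t\ge\frac{(1+L\rho)\kappa}4\log\frac5\varepsilon .$$

The radius therefore costs less than a factor of two in this bound. At $\rho=1/(2L)$ and $\kappa\ge32$, the coefficient of the logarithm is $3\kappa/8$, compared with $16\kappa$ in OL.

We now drop strong convexity. Let $\overline x^T=\frac1T\sum_{t<T}x^t$.

**Theorem 3.2 (Convex case, averaged iterate).** For convex $L$-smooth $f$ and $T\ge1$, the scheduler satisfies

$$f(\overline x^T)-f^*\le\frac{2LR^2}{(3+L\rho)\,\delta\,T}.$$

Conversely, there is an absolute constant $c_0>0$ with the following property. For every $\rho\in[0,1/L)$ and every $T\ge T_0(\delta)$, some two-dimensional convex $L$-smooth quadratic and some $x^0\ne x^*$ give

$$f(\overline x^T)-f^*\ge \frac{c_0LR^2}{\delta T}.$$

In the lower bound, the iterate creeps down one wall of a valley for about $1/\delta$ steps. It crosses the bottom and is thrown back up the same wall, so averaging cannot cancel the error.

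**Theorem 3.3 (Convex case, best iterate).** For convex $L$-smooth $f$ and $T\ge1$, the scheduler satisfies

$$\min_{t\le T}f(x^t)-f^*\le LR^2\Big(\frac4T+\frac12e^{-\delta T/8}\Big).$$

For every $\rho\in[0,1/L)$ and $T\ge1$, some convex $L$-smooth quadratic and some $x^0\ne x^*$ make the left side at least $c_1LR^2(1/T+4^{-\delta T})$, where $c_1>0$ is absolute.

### 3.2 Stochastic

Let $f=\frac1n\sum_if_i$ be $\mu$-strongly convex, with each $f_i$ convex and $L$-smooth. Thus $L$ is the constant called $L_{\max}$ in OL. Assume *interpolation*: $x^*$ minimizes every $f_i$.

At each step, draw an independent uniform subset $S$ of size $\tau$. Apply USAM and the Polyak Scheduler to $f_S=\frac1\tau\sum_{i\in S}f_i$, with $f_S(x^*)$ in place of $f^*$. This is the Stochastic Polyak Scheduler of OL with $\sigma^2=0$ and no cap.

**Theorem 3.4 (Batch size one versus larger batches).** Under these assumptions:

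1. If $\tau=1$, then
$$\mathbb E\|x^t-x^*\|^2\le\Big(1-\frac{(3+L\rho)\,\delta}{4\kappa}\Big)^tR^2.$$
For every integer $\kappa\ge1$, some problem attains equality for all $t$.
2. If $2\le\tau\le n$, then
$$\mathbb E\|x^t-x^*\|^2\le\Big(1-\frac{1-1/\tau}{2(\kappa+1/\delta)}\Big)^tR^2.$$
For every such $\tau$, some problem has $\mathbb E\|x^t-x^*\|^2=\max\{\theta,\eta\}^{2t}R^2$.

The numerator of the scheduler can be much smaller than the batch optimality gap only if the batch gradient is nearly as large as smoothness allows. A single sample can always be in this situation. Two samples can be in it together only if their gradients nearly agree.

## 4 Conclusion

We determined the order of the cost of the sharpness radius in each setting of Table 1. It is additive, except for the averaged iterate and for single-sample batches. For full-batch strongly convex problems we also found the exact rate when $\kappa\delta\notin(1/16,16)$. The exact rate inside this window remains open, as does the optimal size of the convergence neighborhood without interpolation.

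# Supplementary Material

## A Further Related Work

USAM with prescribed step sizes is analyzed by Dai et al. (2023), Khanh et al. (2024) and Oikonomou and Loizou (2025). For constant steps, Adly and Le (2026) bound the squared gradient norm with a factor $(1-L^2\rho^2)^{-1}$. These results do not cover the scheduler, whose steps range from order $\delta/L$ to order $1/\mu$. The stochastic Polyak step is due to Loizou et al. (2021).

Several of our tools are borrowed. The envelope representation goes back to Moreau (1965). Applying convex duality after subtracting $\frac\mu2\|\cdot\|^2$ is the device behind the interpolation theory of Taylor et al. (2017). Davis and Drusvyatskiy (2019) use Moreau envelopes as potentials. Barré et al. (2020) add the equation defining the Polyak step to a certificate, with a multiplier that depends on the step.

## B Technical Preliminaries

By translation and scaling, assume from now on that $L=1$, $x^*=0$ and $f^*=0$. Then $\mu=1/\kappa$ and $\delta=1-\rho$. Put $\alpha=1+\rho\mu$ and $\beta=1+\rho$, so that $m=\mu\alpha$, $M=\beta$ and $\eta=\beta/2$.

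For one step, write

$$h=\nabla f(x),\quad e=x+\rho h,\quad g=\nabla f(e),\quad A=f(e)+\langle g,x-e\rangle,\quad x^+=x-\gamma g.$$

We assume $h\ne0$, since the one-step claims are trivial otherwise.

**Lemma B.1 (Cores).** Let $\phi\ge0$ be convex and $\ell$-smooth, with $\phi(0)=0$. Define $\psi(P)=\sup_v\{\phi(P+v)-\frac\ell2\|v\|^2\}$.

1. The function $\psi$ is closed, convex and nonnegative, and $\psi(0)=0$. It is $\mu$-strongly convex if $\phi$ is.
2. We have $\phi(x)=\min_P\{\psi(P)+\frac\ell2\|x-P\|^2\}$. The minimizer is $p=x-\nabla\phi(x)/\ell$, and $\nabla\phi(x)\in\partial\psi(p)$.
3. If $0<k<\ell$ and $P$ minimizes $\psi+\frac k2\|x-\cdot\|^2$, then $k(x-P)\in\partial\psi(P)$ and $\psi(P)\le\psi(p)$.

*Proof.* Suprema preserve closedness and (strong) convexity, and $\psi\ge\phi$. By definition, $\psi(P)+\frac\ell2\|x-P\|^2\ge\phi(x)$. The concave function $y\mapsto\phi(y)-\frac\ell2\|y-p\|^2$ is stationary at $y=x$, so equality holds at $P=p$. Taking $x=0$ gives $\psi(0)=0$. The subgradient claims are optimality conditions.

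Finally, let $\Delta=\|x-p\|^2-\|x-P\|^2$. Optimality of $p$ and of $P$ gives $\frac\ell2\Delta\le\psi(P)-\psi(p)\le\frac k2\Delta$. Hence $\Delta\le0$, and part 3 follows. ∎

Let $F$ be the $1$-core of $f$, and put

$$\Phi=F(x-h)=f(x)-\tfrac12\|h\|^2\ge0.$$

The next estimates are from OL.

**Lemma B.2.** We have $\|h\|\le\|g\|\le\beta\|h\|$, and

$$f(x)\ge A\ge f(x)-\frac{\rho^2}2\|h\|^2=\Phi+\frac{1-\rho^2}2\|h\|^2\ge(1-\rho^2)f(x).\tag{3}$$

Consequently $\gamma\ge\delta/(2\beta)$. If $f$ is $\mu$-strongly convex, then also $\gamma\le1/(2\mu)$.

*Proof.* Monotonicity of $\nabla f$ gives $\langle g,h\rangle\ge\|h\|^2$, and smoothness gives $\|g-h\|\le\rho\|h\|$. The number $A$ is the value at $x$ of the linearization of $f$ at $e$, which gives (3). The step bounds follow from $\frac{1-\rho^2}2\|h\|^2\le A$ and, in the strongly convex case, $A\le f(x)\le\|h\|^2/(2\mu)$. ∎

The lower bound on $\gamma$ yields

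$$(1+\gamma)(1-\rho^2)\ge\frac{\delta(3+\rho)}2=2(1-\eta^2).\tag{4}$$

If $f$ is $\mu$-strongly convex, then so is $F$, and Cauchy–Schwarz gives

$$f(x)-\frac{\rho^2}2\|h\|^2\ge\frac\mu2\|x-h\|^2+\frac\delta2\|h\|^2\ge\frac{\|x\|^2}{2(\kappa+1/\delta)}.\tag{5}$$

## C Proofs for Section 2

### C.1 Proof of Proposition 2.1

On $f=\frac12x^2$ we have $g=\beta x$ and $A=\frac12(1-\rho^2)x^2$. This gives part 1.

On $f=\frac12(\mu x_1^2+x_2^2)$ we have

$$g=(mx_1,Mx_2),\qquad A=m\Big(1-\frac\alpha2\Big)x_1^2+M\Big(1-\frac\beta2\Big)x_2^2.\tag{6}$$

Since $1-\gamma_*m=\theta=\gamma_*M-1$, the scheduler selects $\gamma_*$ exactly when

$$m(\theta-\alpha/2)\,x_1^2=M(\theta+\beta/2)\,x_2^2.$$

This equation has a nonzero solution because $\theta\ge\eta\ge\alpha/2$. The step maps a solution to $\theta(x_1,-x_2)$, which is again a solution. This proves part 2.

Part 3 is the inequality $\max\{|1-\gamma m|,|1-\gamma M|\}\ge\theta$. ∎

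### C.2 Proof of Proposition 2.2

By Lemma B.1, $g\in\partial F(e-g)$ and $F(e-g)=f(e)-\frac12\|g\|^2$. The subgradient inequality therefore reads

$$\langle g,x-P\rangle\ge A+\tfrac12\|g\|^2-F(P).$$

Expand $\|x-\gamma g-P\|^2$ and use $\gamma\|g\|^2=A$ to obtain (1). Taking $P=0$ and applying (3) and (4) gives (2). ∎

### C.3 Proof of Proposition 2.3

We split $x$ into a flat part and a sharp part, on which the update acts as it does on the quadratic (6). We then bound the terms by which a general function differs from that quadratic.

**Step 1: Constants.** Put

$$\ell=1-\mu,\quad\omega=\alpha+\rho,\quad c=\frac{\alpha+\beta}{2\theta-\alpha},\quad K=\frac{4\theta}{2\theta-\alpha},\quad k=c\mu.$$

Then $M-m=\ell\omega$ and $m\le\mu M$. The assumption $\mu\le\delta/16$ gives

$$\rho\mu\le\tfrac1{64},\qquad\theta\ge\tfrac{15}{17},\qquad\theta^2\ge1-4\mu\ge\eta.$$

Using $K=2+\frac{2\alpha}{2\theta-\alpha}$ and $K-1-c=\frac{2\theta-\beta}{2\theta-\alpha}\ge0$, we get

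$$4\le K\le\tfrac{19}4,\qquad2\le c\le K-1,\qquad k/\ell\le4\mu\le\delta/4.\tag{7}$$

The bounds $\|x\|^2\le U(x)\le5\|x\|^2$ follow from $\psi\ge0$ and the choice $P=0$.

**Step 2: The flat and sharp parts.** By Lemma B.1, write $x=p+v$ and $e=q+w$, with $\ell v\in\partial\psi(p)$ and $\ell w\in\partial\psi(q)$. Then $h=\mu p+v$, $g=\mu q+w$ and $e=\alpha p+\beta v$. Define

$$\xi=(q-\alpha p)/\omega,\qquad a=p+\xi,\qquad b=v-\xi.$$

It follows that

$$q=\alpha a+\rho\xi,\qquad w=\beta b-\rho\mu\xi,\qquad x=a+b,\qquad g=ma+Mb.$$

Since $f(e)=\frac\mu2\|e\|^2+\frac\ell2\|w\|^2+\psi(q)$, we have

$$\langle g,e\rangle-f(e)=\tfrac\mu2\|q\|^2+\tfrac12\|w\|^2+\langle q,w\rangle-\psi(q).$$

Subtracting this from $\langle g,x\rangle$ and substituting for $q$ and $w$ gives

$$A=m\Big(1-\frac\alpha2\Big)\|a\|^2+M\Big(1-\frac\beta2\Big)\|b\|^2+\chi\langle a,b\rangle+\Psi,\tag{8}$$

where

$$\chi=m-\rho\mu M,\qquad\Psi=\psi(q)-\rho\beta\ell\langle b,\xi\rangle+\tfrac12\rho^2\mu\ell\|\xi\|^2.$$

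Let $P$ attain the minimum in $U(x)$, and set

$$\pi=\psi(P),\quad\zeta=a-P,\quad X=\ell\omega\langle b,a\rangle,\quad Y=\ell\omega\langle b,\zeta\rangle,\quad D=\Psi-\alpha\pi.$$

**Step 3: The non-quadratic terms.** Let $\epsilon=1/48$ and $s=\alpha k/(\ell\omega)$, so that $s\le4\mu\le1/4$. We claim that there are $H,Z\ge0$ such that

$$X-\alpha\pi\ge H+(1-\epsilon)Z,\qquad Y\ge H-\epsilon Z,\qquad\frac{\alpha k}2\|\zeta\|^2-s\epsilon Z\le D\le\alpha H+\epsilon Z.\tag{9}$$

Let $\Lambda_p,\Lambda_q,\Lambda_P$ be the affine minorants of $\psi$ that touch it at $p,q,P$, with slopes $\ell v$, $\ell w$ and $k(x-P)=k(b+\zeta)$. Each is nonpositive at $0$. Define

$$Z=-\Lambda_q(0),\qquad G=\Lambda_q(a)+\rho\mu\Lambda_p(a)-\alpha\pi,\qquad H=[G]_+.$$

The affine function $\Lambda_q+\rho\mu\Lambda_p$ has slope $\ell\omega b$. It is at most $-Z$ at $0$ and at most $\alpha\pi$ at $P$. Hence

$$X-\alpha\pi\ge G+Z,\qquad Y\ge G.\tag{10}$$

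*Upper bound on $D$.* If $\langle b,\xi\rangle\ge0$, then Lemma B.1(3) gives

$$\Lambda_p(a)=\psi(p)+\ell\langle b+\xi,\xi\rangle\ge\pi.$$

If $\langle b,\xi\rangle<0$, then $\Lambda_p(p)\ge\Lambda_q(p)$ gives

$$\Lambda_p(a)-\Lambda_q(a)\ge\ell\langle v-w,\xi\rangle=\ell\langle\alpha\xi-\rho b,\xi\rangle\ge0.$$

In both cases $G\ge z+\rho\mu\min\{z,0\}$, where $z=\Lambda_q(a)-\pi$. Thus $\alpha z\le\max\{G,\alpha G\}$. Moreover,

$$\Psi=\Lambda_q(\alpha a)-\tfrac12\rho^2\mu\ell\|\xi\|^2\le\alpha\Lambda_q(a)+\rho\mu Z.$$

Therefore

$$D\le\max\{G,\alpha G\}+\rho\mu Z.\tag{11}$$

*Lower bound on $D$.* Convexity and $\psi(0)=0$ give

$$\psi(q)\ge\alpha\psi(q/\alpha)\ge\alpha\Lambda_P(a)+\rho k\langle b+\zeta,\xi\rangle.$$

Since $\Lambda_p(\alpha p)\ge\alpha\psi(p)\ge\alpha\Lambda_P(p)$, we also have

$$\psi(q)\ge\Lambda_p(q)\ge\alpha\Lambda_P(a)-\alpha k\langle b+\zeta,\xi\rangle+\ell\omega\langle b+\xi,\xi\rangle.$$

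Let $\nu=\rho^2\ell/(\ell-k)$, which lies in $[0,1]$ by (7). Average the two inequalities, with weight $(\rho+\nu)/\omega\in[0,1]$ on the second. The coefficient of $\langle b,\xi\rangle$ becomes $(\rho+\nu)\ell-\nu k=\rho\beta\ell$. Hence

$$\Psi\ge\alpha\Lambda_P(a)-\nu k\langle\zeta,\xi\rangle+\nu\ell\|\xi\|^2\ge\alpha\Lambda_P(a)-\frac{k^2}{4\ell}\|\zeta\|^2.$$

Because $\alpha\Lambda_P(a)=\alpha\pi+sY+\alpha k\|\zeta\|^2$, we obtain

$$D\ge sY+\frac{\alpha k}2\|\zeta\|^2.\tag{12}$$

If $G<0$, then (10)–(12) give $sG\le D\le G+\rho\mu Z$, and so $-G\le\frac43\rho\mu Z\le\epsilon Z$. Thus $G\ge H-\epsilon Z$ in all cases. Together with (10)–(12), this proves (9).

**Step 4: The one-step inequality.** Put

$$u=\gamma-\gamma_*,\qquad\sigma=1-\gamma m=\theta-mu,\qquad\sigma'=1-\gamma M=-\theta-Mu.$$

Lemma B.2 gives

$$0\le\sigma\le1,\qquad\sigma'\le\eta\le\theta^2,\qquad M\gamma\ge\delta/2\ge8\mu.\tag{13}$$

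Define

$$J=\frac{mMu^2}{M-m},\qquad Q=\frac{\theta^2-\sigma\sigma'}{M-m}=\theta\gamma-J.$$

By (13), $0\le Q\le\gamma$.

We have $x^+=\sigma a+\sigma'b$. Use the point $\sigma P$ in the minimum defining $U(x^+)$, and note that $\psi(\sigma P)\le\sigma\pi$. This gives

$$\begin{aligned}\theta^2U(x)-U(x^+)\ge{}&(\theta^2-\sigma^2)(\|a\|^2+c\|\zeta\|^2)+(1+c)(\theta^2-\sigma'^2)\|b\|^2\\&+2Q(X+cY)+2\alpha(u-\theta\gamma_*)\pi.\end{aligned}$$

By (8), the equation $\gamma\|g\|^2-A=0$ reads

$$m\Big(\frac\alpha2-\sigma\Big)\|a\|^2+M\Big(\frac\beta2-\sigma'\Big)\|b\|^2+\frac{2\gamma mM-\chi}{M-m}X-\Psi=0.$$

Add $Ku$ times this equation to the preceding bound. The constants satisfy

$$K\Big(\theta-\frac\alpha2\Big)=2\theta,\qquad K\Big(\theta+\frac\beta2\Big)=2\theta(1+c),\qquad K\,\frac{2\gamma_*mM-\chi}{M-m}=K-2-2\theta.$$

The last identity follows from $M-m+\chi-2\gamma_*mM=M(2\theta-\alpha)$. The coefficient of $X$ is therefore

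$$B=2Q+Ku\,\frac{2\gamma mM-\chi}{M-m}=2\theta\gamma_*+(K-2)u+2(K-1)J.\tag{14}$$

Collecting terms, we get

$$\theta^2U(x)-U(x^+)\ge(K-1)m^2u^2\|a\|^2+(K-1-c)M^2u^2\|b\|^2+2(K-1)J\alpha\pi+\mathcal E,$$

where

$$\mathcal E=B(X-\alpha\pi)+2cQY-KuD+\alpha k\,u(\theta+\sigma)\|\zeta\|^2.$$

The first three terms are nonnegative by (7). It remains to show that $\mathcal E\ge0$.

**Step 5: The sign of $\mathcal E$.** We first prove $B\ge\gamma/2$. By the first expression in (14), $(M-m)B$ is a quadratic polynomial in $\gamma$. Its coefficients are as follows.

- The coefficient of $\gamma^2$ is $2(K-1)mM\ge0$.
- The coefficient of $\gamma$ is $2(m+M)-K(\chi+2\gamma_*mM)\ge M(2-5K\mu)$.
- The constant term is $\gamma_*m(K-2-2\theta)-K\gamma_*M\rho\mu\ge-2K\rho\mu$.

Using $\mu\le\delta/16$, $\mu\le M\gamma/8$ and $\delta+\rho=1$, we find

$$(M-m)B\ge M\gamma\Big(2-\frac{5K\delta}{16}-\frac{K\rho}4\Big)\ge M\gamma\Big(2-\frac{5K}{16}\Big)\ge\frac{M\gamma}2.$$

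Next we claim that

$$-KuD+\alpha k\,u(\theta+\sigma)\|\zeta\|^2\ge-\alpha K[u]_+H-K\epsilon\gamma Z.$$

For $u\ge0$, this follows from the upper bound on $D$ in (9) and $u\le\gamma$. For $u<0$, use the lower bound on $D$, together with $\theta+\sigma\le2\le K/2$ and $|u|s\le8\mu/M\le\gamma$.

Applying the remaining inequalities of (9) gives

$$\mathcal E\ge\big(B+2cQ-\alpha K[u]_+\big)H+\gamma\Big(\frac{1-\epsilon}2-(2c+K)\epsilon\Big)Z.$$

The coefficient of $Z$ is positive because $2c+K\le49/4$. The coefficient of $H$ is nonnegative when $u\le0$. When $u>0$, (14) gives

$$B+2cQ=2\theta\gamma_*+(K-2)u+2c\theta\gamma+2(K-1-c)J\ge(K+1)u\ge\alpha Ku,$$

since $2c\theta\ge3$ and $\rho\mu K\le1$. Hence $\mathcal E\ge0$.

For the constant step $\gamma_*$, (13) still holds and $u=0$. The equation $\gamma\|g\|^2=A$ then has multiplier zero, so the same proof applies. ∎

## D Proofs for Section 3

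### D.1 Deterministic

**Proof of Theorem 3.1.** Proposition 2.1 gives $r\ge\max\{\theta,\eta\}$. Part 1 then follows from Proposition 2.3.

*Part 2.* Here $\delta\le\mu/16$. Put $k=\mu/4$ and

$$W(x)=\min_P\Big\{\|x-P\|^2+\frac2kF(P)\Big\}.$$

Since $F(P)\ge\frac\mu2\|P\|^2$ and $F(0)=0$, we have $\frac45\|x\|^2\le W(x)\le\|x\|^2$. Let $P$ attain the minimum, and put $\pi=F(P)$. Lemma B.1(3) gives $\pi\le\Phi$, and (1) gives

$$W(x)-W(x^+)\ge(1+\gamma)A-2\gamma\pi.\tag{15}$$

We show that the right side is at least $(1-\eta^2)W(x)$.

Suppose $\gamma\le1/3$. We have $W(x)\le\|h\|^2+2\Phi/k$ and $1-\rho^2\le2\delta\le k/2$. By (3),

$$A\ge\frac{1-\rho^2}2W(x)+\frac\pi2.$$

Since $(1+\gamma)/2\ge2\gamma$, the claim follows from (4).

Suppose $\gamma>1/3$. Then $\|h\|^2\le\|g\|^2\le3A$ and $\|x-h\|^2\le2\Phi/\mu\le2A/\mu$. Thus $\|x\|^2\le10A/\mu$. Strong convexity of $F$ and $k(x-P)\in\partial F(P)$ give

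$$\pi\le\frac{k^2}{2\mu}\|x-P\|^2\le\frac\mu{32}\|x\|^2\le\frac A2.$$

So the right side of (15) is at least $A$, and $A\ge\mu W(x)/10\ge\delta W(x)\ge(1-\eta^2)W(x)$.

*Part 3.* Inequality (1) with $P=0$ gives $\|x^+\|^2\le\|x\|^2-A$. Combining this with (3) and (5) gives the stated contraction, and hence $1/(1-r)\le4(\kappa+1/\delta)$. In the other direction, $1-\theta\le2/\kappa$ and $1-\eta=\delta/2$. Therefore

$$\frac1{1-r}\ge\max\Big\{\frac\kappa2,\frac2\delta\Big\}\ge\frac25\Big(\kappa+\frac1\delta\Big).\qquad∎$$

**Proof of Theorem 3.2.** For the upper bound, sum (2) and apply Jensen's inequality.

For the lower bound, fix $\rho$ and take $f=\frac12(\mu x_1^2+x_2^2)$ with $\mu=1/T$. Tying the condition number to the horizon follows He et al. (2025), but the trajectory is different.

*The slope dynamics.* Let $z=\sqrt{2\beta/\mu}\;x_2/x_1$. By (6), the step size and the next value of $z$ are

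$$\gamma_\mu(z)=\frac{\alpha(2-\alpha)+\delta z^2/2}{2\mu\alpha^2+\beta z^2},\qquad\Gamma_\mu(z)=z\,\frac{1-\beta\gamma_\mu(z)}{1-m\gamma_\mu(z)}.$$

As $\mu\to0$, uniformly on compact subsets of $\mathbb R\setminus\{0\}$,

$$\beta\gamma_\mu(z)\to\frac\delta2+\frac1{z^2},\qquad\Gamma_\mu(z)\to\Gamma_0(z)=\eta z-\frac1z.$$

The map $\Gamma_0$ is an increasing bijection from each open half-line onto $\mathbb R$. Set $s_0=0$, and let $s_{j+1}>0$ solve $\Gamma_0(s_{j+1})=s_j$. This equation gives

$$s_{j+1}>s_j,\qquad s_{j+1}^2\ge s_j^2+1,\qquad\eta^2s_{j+1}^2\le s_j^2+2.$$

By induction, $j\le s_j^2\le2j\eta^{-2j}$. Let $N=\lceil3/\delta\rceil\le4/\delta$. Since $\eta\ge2^{-\delta}$, we have $\delta s_N^2\le2^{11}$.

*A periodic slope.* The successive images of $(s_{N-1},s_N)$ under $\Gamma_0$ are

$$(s_{N-2},s_{N-1}),\ \dots,\ (0,s_1),\ (-\infty,0),\ \mathbb R.$$

Hence $\Gamma_0^{N+1}(z)-z$ has opposite signs at the ends of some compact interval $I\subset(s_{N-1},s_N)$. The first $N$ images of $I$ are compact and avoid $0$. For small $\mu$, the map $\Gamma_\mu^{N+1}$ therefore has a fixed point in $I$.

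Any limit point of these fixed points, as $\mu\to0$, generates a periodic orbit of $\Gamma_0$. This orbit has one point in each interval $(s_j,s_{j+1})$ for $0\le j<N$. Its remaining point lies in $(-s_1,0)$, because it is negative and has a positive image. Writing a bar for the mean over this orbit,

$$\overline z\ge\frac1{N+1}\sum_{j=2}^{N-1}\sqrt j,\qquad\overline{z^{-2}}=2\eta+(1-\eta^2)\overline{z^2}\le2+2^{11}.$$

The equality comes from averaging $\Gamma_0(z)^2=\eta^2z^2-2\eta+z^{-2}$.

It follows that there are absolute constants $c',C'>0$ such that, for all sufficiently small $\mu$, the periodic orbit of $\Gamma_\mu$ has mean slope at least $c'\delta^{-1/2}$ and mean step size at most $C'$. Its individual slopes and step sizes are bounded in terms of $\delta$ alone.

*The averaged iterate.* Start on this orbit with $x_1^0=1$. As $T\to\infty$, we have $R^2=1+o(1)$. For large $T$,

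$$x_1^t=\prod_{j<t}(1-m\gamma_j)\ge e^{-2C'}\qquad\text{for all }t\le T.$$

Within one period, $x_1^t$ changes by $O_\delta(1/T)$. Summing period by period,

$$\overline x_2^T=\sqrt{\frac\mu{2\beta}}\;\frac1T\sum_{t<T}x_1^tz^t\ge\frac{c'e^{-2C'}\delta^{-1/2}-o(1)}{2\sqrt T}.$$

The inequality $f(\overline x^T)\ge\frac12(\overline x_2^T)^2$ completes the proof. ∎

**Proof of Theorem 3.3.** Let $\epsilon=2R^2/T$. Let $\Delta_t$ be the distance from $x^t$ to the closed convex set $\mathcal C=\{F\le\epsilon\}$, which contains $0$. We may assume $f(x^t)>2\epsilon$ for all $t\le T$, since the upper bound holds otherwise.

By Lemma B.2, $f(x)\le A+\frac12\|g\|^2$. Therefore

$$2\gamma_t\epsilon\le\gamma_tf(x^t)\le(\gamma_t+\tfrac12)A_t.$$

Apply (1) with $P$ the projection of $x^t$ onto $\mathcal C$. This gives $\Delta_{t+1}^2\le\Delta_t^2-A_t/2$.

Inequality (1) with $P=0$ gives $\sum_tA_t\le R^2$. Hence at least $T/2$ indices $t<T$ satisfy $A_t\le\epsilon$. At each such index, (3) shows that $x^t-\nabla f(x^t)\in\mathcal C$, and so

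$$\Delta_t^2\le\|\nabla f(x^t)\|^2\le2A_t/\delta.$$

At these indices $\Delta_{t+1}^2\le(1-\delta/4)\Delta_t^2$, and at the others $\Delta_t$ does not increase. Thus $\Delta_T^2\le e^{-\delta T/8}R^2$. By Lemma B.1(2), $f(x^T)\le\epsilon+\frac12\Delta_T^2$, which proves the upper bound.

For the lower bound, Proposition 2.1(1) gives the value $\frac12\eta^{2T}R^2\ge\frac12\,4^{-\delta T}R^2$. If $\delta T<16$, this is also at least an absolute constant times $R^2/T$.

If $\delta T\ge16$, take $\mu=1/T$. Then $\theta\ge1-2/T\ge\eta$, and the trajectory of Proposition 2.1(2) satisfies

$$\min_{t\le T}f(x^t)\ge\Big(1-\frac2T\Big)^{2T}\frac{R^2}{2T}\ge\frac{R^2}{150\,T}.$$

The worse of the two examples proves the claim. ∎

### D.2 Stochastic

**Proof of Theorem 3.4.** Normalize so that $f_i(0)=0$ for every $i$. Each $f_S$ is convex, $1$-smooth and minimized at $0$, so Proposition 2.2 and Lemma B.2 apply to it. Expectations below are conditional on the current point $x$.

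*Part 1.* Averaging (2) over the sample gives

$$\mathbb E\|x^+\|^2\le\|x\|^2-2(1-\eta^2)f(x)\le\big(1-(1-\eta^2)\mu\big)\|x\|^2.$$

Iterating gives the bound. For equality, take $n=d=\kappa$ and $f_i(x)=\frac12x_i^2$. Then $\mu=1/n$, and each step multiplies one uniformly chosen coordinate by $\eta$.

*Part 2.* The variance of a sample mean without replacement is at most its variance with replacement. Together with $\|\nabla f_i\|^2\le2f_i$, this gives

$$\mathbb E\|\nabla f_S(x)\|^2\le\Big(1-\frac1\tau\Big)\|\nabla f(x)\|^2+\frac2\tau f(x).$$

Let $A_S$ be the numerator of the scheduler on the batch $S$. Apply (3) to $f_S$, and then (5) to $f$:

$$\mathbb EA_S\ge\Big(1-\frac1\tau\Big)\Big(f(x)-\frac{\rho^2}2\|\nabla f(x)\|^2\Big)\ge\frac{(1-1/\tau)\|x\|^2}{2(\kappa+1/\delta)}.$$

Since $\|x^+\|^2\le\|x\|^2-A_S$ by (1), iterating gives the upper bound.

For the lower bound, let every $f_i$ equal the function in Proposition 2.1(1) if $\eta\ge\theta$, and the function in Proposition 2.1(2) otherwise. Every batch then reproduces the deterministic trajectory. ∎
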